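\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\de}{\delta}
\newcommand{\va}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{Existence of optimal controls without convexity for partially observed stochastic control systems with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the existence of optimal controls for partially observed jump diffusions with delay in the state and in the control. The control set is any compact metric space, and we show that the delay can replace the usual convexity assumption. The coefficients are smooth in the state, and the control may enter the drift, the unobserved diffusion and the jumps. Either the control starts one delay after the observation, or the initial path has a typical Brownian component. We prove that competing maximizers of the Hamiltonian have the same filtered derivative with respect to the delayed state, in the directions of the observation noise. Now suppose that a twist condition, which requires correlated noise, links the control to the delayed state. Then every optimal relaxed control is an ordinary one, an optimal control exists in the wide sense of Fleming and Pardoux, and maximizing sequences do not chatter. Two examples are given. In the first, an optimal control exists if and only if the delay and the correlation are both nonzero. The second is a bang-bang principle for a Mackey--Glass equation.

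\medskip
{\bf AMS Subject Classification:} 93E20, 49J55, 49J30, 34K50.
\end{abstract}

\section{Introduction}

This paper asks when a partially observed control problem with delay has an optimal control. Zhang, Li and Xiong \cite{ZLX} derived a maximum principle for a jump diffusion with delay in the state and in the control, observed in a noise that also drives the state. Necessary conditions have since been found in many related settings. For instance, Zheng and Shi \cite{ZS} treated partial observation with jumps, Meng \emph{et al.} \cite{MSWZ} and Li \cite{Li} treated delay systems with nonconvex control domains, and Liu and Wang \cite{LW} treated delay evolution equations with jumps. Each of these conditions starts from a control that is assumed to be optimal. When the control is a switch, or its reward is not concave, there may be no such control. Maximizing sequences can oscillate faster and faster and converge only to a relaxed, that is, measure-valued, control.

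The classical existence theorems exclude this chattering by convexity. Kushner \cite{Ku} and Haussmann and Lepeltier \cite{HL} used the Filippov--Roxin condition that the set of attainable coefficients be convex. Under partial observation, Fleming and Pardoux \cite{FP} assumed a drift affine in the control and a convex cost, and introduced wide-sense controls for the purpose. Without convexity, El Karoui \emph{et al.} \cite{ENJ}, Ahmed and Charalambous \cite{AC} and, for delay equations, Fischer and Rei\ss\ \cite{FR} obtained optimal controls in the relaxed class. The standard ways to avoid both convexity and relaxation need linearity in the state, as in Neustadt \cite{Ne}, or full observation with nondegenerate noise, as in Davis \cite{Da}.

We show that in the model of \cite{ZLX} the delay itself can prevent chattering. The idea is the following. Chattering requires two control values to remain tied as maximizers of the conditional Hamiltonian. If the state and observation noises are correlated, the delayed state $x(t-\de)$ contains the delayed observation $Y(t-\de)$. Its increments over a time $\va$ have size $\sqrt\va$, and they are \emph{known in advance}. The adjoint variables also move by $\sqrt\va$, but the predictable part of their increments is $o(\sqrt\va)$. They cannot cancel the delayed noise. A tie is therefore broken whenever the two values react differently to the delayed state.

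Theorem \ref{Necessary} makes this precise. It supplements the maximum principle with conditions that every tie must satisfy. There are infinitely many of them when the control set is finite and the correlation coefficient is constant. Theorem \ref{Existence}, the main result, deduces existence under a twist condition between the control and the delayed state. It needs no convexity and no ellipticity, and the present and delayed controls may enter the drift, the unobserved diffusion and the jumps jointly. Apart from smoothness and growth, nothing is asked of the sensor, the terminal reward or the uncontrolled part of the drift. We know of no earlier existence theorem based on this effect of the delay.

There are three further restrictions. First, the coefficient of the observation noise is uncontrolled. Second, the delayed state must be noisy from the moment the control starts. Section 5 shows that the theorem fails if either of these is dropped. Third, the optimal control is obtained in the wide sense, as in \cite{FP}. We show that it is adapted to the observation alone only when the relaxed problem is concave. Bene\v s \emph{et al.} \cite{BKR} showed that a partially observed problem may have no optimal control of that stricter kind.

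Several ideas come from elsewhere. The twist condition is modelled on the one that turns optimal transport plans into maps \cite{GM}. Bressan and Staicu \cite{BS} used random functionals to select extremal solutions of deterministic differential inclusions. Friz and Shekhar \cite{FS} showed that the coefficient in front of a truly rough path is uniquely determined, and Chhaibi and Ekren \cite{CE} proved a H\"ormander theorem for delay equations. Here the rough term is produced by the controlled state itself, it is seen only through the filter, and it has to be separated from adjoint variables that are just as rough.

The paper proceeds as follows. Section 2 formulates the problem and states the results. Section 3 proves the maximum principle and the conditions on ties. Section 4 proves the existence theorem, and Section 5 gives two examples. The letter $K$ denotes a constant that may vary from line to line, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

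\section{The model}

Fix a horizon $T$, a delay $\de>0$ and a compact metric space $(U,d_U)$. Put $A=U\times U$ and
\[
\bar x(t)=(x(t),x(t-\de)),\qquad \bar v(t)=(v(t),v(t-\de)).
\]
The corresponding variables are written $(x,x')$ and $a=(v,v')$. Consider the $\RR^n$-valued state equation
\begin{equation}\label{state}
\left\{\begin{array}{rcl}
dx(t)&=&b(\bar x(t),\bar v(t))dt+\sigma(\bar x(t),\bar v(t))dB(t)+\theta(\bar x(t))dW^v(t)\\[2pt]
&&+\int_E\gamma(\bar x(t-),\bar v(t),\zeta)\widetilde N(d\zeta,dt),\qquad t\in[0,T],\\[2pt]
x(t)&=&\xi(t),\ \ t\in[-\de,0],\qquad v(t)=\eta(t),\ \ t\in[-\de,t_0),
\end{array}\right.
\end{equation}
and the $\RR^k$-valued observation
\begin{equation}\label{obs}
dY(t)=h(x(t))dt+dW^v(t),\qquad Y(0)=0.
\end{equation}
Here $B$ is a multidimensional Brownian motion, $\widetilde N$ is a compensated Poisson measure with $\sigma$-finite intensity $\nu(d\zeta)dt$, and $t_0<T$ is the time at which the controller takes over. Coefficients that depend smoothly on time are covered by making time a state coordinate.

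As in \cite{FP,ZLX}, we work under the reference probability. A \emph{base} is a filtered probability space $(\Omega^0,\cG,\cG_t,P^0)$ with the usual conditions, together with a $\cG_t$-Brownian motion $Y$. The unobserved noises are defined on a second space $(\Omega^1,P^1)$. We put $P=P^0\otimes P^1$, and $\cF_t$ is the usual augmentation of the filtration generated by $\cG_t$ and the unobserved noises. Let $\EE^1$ denote integration over $\Omega^1$. For $\cF_t$-measurable variables it coincides with $\EE[\,\cdot\,|\cG_t]$. For processes, ``a.e.'' refers to $dt\otimes P$, and we use predictable versions when needed.

An \emph{admissible} control is a $U$-valued $\cG_t$-predictable process on some base, equal to $\eta$ before $t_0$. This is the wide sense of \cite{FP}. The control is \emph{strict} if it is adapted to the augmented filtration of $Y$, as in \cite{ZLX}. We solve (\ref{state}) with $dW^v=dY-h\,dt$, so that the drift becomes $\tilde b=b-\theta h$, and we set
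\[
Z(t)=\exp\Big(\int_0^th(x(s))\cdot dY(s)-\frac12\int_0^t|h(x(s))|^2ds\Big).
\]
Under $d\bar P=Z(T)dP$, the process $W^v$ is a Brownian motion. The problem is to maximize
\begin{equation}\label{J}
J(v)=\bar\EE\Big[\int_0^T\ell(\bar x(t),\bar v(t))dt+\varphi(x(T))\Big].
\end{equation}

\begin{hypothesis}\label{H1}
The functions $b,\sigma,\theta,\gamma,h,\ell,\varphi$ are measurable and $C^\infty$ in $(x,x')$. They and their derivatives in $(x,x')$ are continuous in $(x,x',a)$. Uniformly in $a$:
\begin{itemize}
\item $\theta$, $h$ and each derivative of positive order of $b,\sigma,\theta,h$ are bounded;
\item $\gamma$ and each of its derivatives are bounded by a multiple of $\varrho(\zeta)$, where $\varrho$ is a bounded function in $L^2(\nu)$;
\item $\ell$, $\varphi$ and each of their derivatives have polynomial growth.
\end{itemize}
The path $\xi$ is continuous, $\eta$ is a step function, and both are deterministic.
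\end{hypothesis}

Throughout, $\va$ tends to zero along the sequence $2^{-j}$. Let $\cW$ be the set of $y\in C([-\de,0];\RR^k)$ such that $y(0)=0$ and
\begin{equation}\label{W}
\lim_{\va\to0}\int_{I\cap[-\de,-\va]}g\Big(\frac{y(s+\va)-y(s)}{\sqrt\va}\Big)ds=|I|\,\EE g(\mathcal N)
\end{equation}
for all intervals $I\subset[-\de,0]$ and all continuous $g$ of polynomial growth. Here $\mathcal N$ is standard normal in $\RR^k$. Almost every Brownian path belongs to $\cW$, as observed by Wschebor \cite{Ws}. Indeed, for a monomial $g$ and a rational interval, the integral has variance $O(\va)$. The Borel--Cantelli lemma and the method of moments then give (\ref{W}). Note that $\cW$ does not depend on the coefficients.

\begin{hypothesis}\label{H2}
Either $t_0=\de$, or else $t_0=0$ and $\xi=\xi_0+\theta_0y$, where $\xi_0$ is Lipschitz, $\theta_0$ is a value of $\theta$, and $y\in\cW$.
\end{hypothesis}

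A \emph{relaxed} control on a base is a $\cG_t$-predictable process $\mu_t$ of probability measures on $A$ with the following property: a.e., its marginals are $m_t$ and $m_{t-\de}$, for a process $m_t$ which is the point mass at $\eta(t)$ when $t<t_0$. This is the usual relaxation for one control delay \cite{RV}. The relaxed controls on a base form a convex set. We call $\mu$ \emph{ordinary} if $\mu_t$ is a.e.\ a point mass. It is then the point mass at $\bar v(t)$ for an admissible $v$.

To define the relaxed dynamics, write $\mu_t$ as the law of a predictable labelling $a(t,r)$ when $r$ is uniform on $[0,1]$; compare \cite{EM,Ko}. Let $\Omega^1$ carry a white noise $B(dr,dt)$ and an independent Poisson measure with intensity $dr\,\nu(d\zeta)dt$. We solve
\begin{equation}\label{relaxed}
\begin{split}
dx(t)={}&\int_0^1\tilde b(\bar x(t),a(t,r))dr\,dt+\int_0^1\sigma(\bar x(t),a(t,r))B(dr,dt)\\
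&+\theta(\bar x(t))dY(t)+\int_0^1\!\!\int_E\gamma(\bar x(t-),a(t,r),\zeta)\widetilde N(dr,d\zeta,dt),
\end{split}
\end{equation}
and put $J(\mu)=\EE R$, where
\[
R=\int_0^T\!\!\int_AZ(t)\ell(\bar x(t),a)\mu_t(da)dt+Z(T)\varphi(x(T)).
\]
This agrees with (\ref{J}) for ordinary controls. By Lemma \ref{L2} below, $J(\mu)$ does not depend on the labelling.

We next define the adjoint variable. For $t\in[0,T]$ and $e\in\RR^n$, add the term $e1_{\{s\ge t\}}$ to the integral equation for $x(s)$, and keep the control and the noises unchanged. Let $x^{t,e}$, $Z^{t,e}$ and $R^t(e)$ be the resulting state, density and payoff, and put
\[
\Psi(t)(e)=\EE[R^t(e)\,|\,\cF_t].
\]
Fix a closed ball $\BB$ centred at $0$ that contains the range of $\gamma$. For $\psi\in C^\infty(\BB)$ and $z\in\RR$, the Hamiltonian is
\begin{equation}\label{H}
\begin{split}
\cH(x,x',a,\psi,z)={}&b\cdot\nabla\psi(0)+\tfrac12\mathrm{tr}\big(\sigma\sigma^\top\nabla^2\psi(0)\big)+z\,\ell\\
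&+\int_E\big(\psi(\gamma)-\psi(0)-\gamma\cdot\nabla\psi(0)\big)\nu(d\zeta),
\end{split}
\end{equation}
with the coefficients evaluated at $(x,x',a)$. The gradient and the Hessian of $\Psi(t)/Z(t)$ at $0$ play the roles of the adjoint process $q$ of \cite{ZLX} and of Peng's second adjoint process \cite{Pe}. For $f=\cH$, or any other function of the same variables, we abbreviate
\[
f(t,a)=f(\bar x(t),a,\Psi(t),Z(t)).
\]
Let $\Theta(t)=\theta(\bar x(t-\de))$ for $t\ge\de$, and $\Theta(t)=\theta_0$ for $t_0\le t<\de$. When $\theta$ is constant, with columns $\theta^1,\dots,\theta^k$, we write $D=(D_1,\dots,D_k)$ with $D_i=\theta^i\cdot\nabla_{x'}$.

We can now state the first result. Part (a) is a global maximum principle of the familiar type, in the form that we need. The new information is in (b) and (c).

\begin{theorem}\label{Necessary}
Let Hypotheses \ref{H1} and \ref{H2} hold. Let $\mu$ be a relaxed control, with associated processes $x,Z,\Psi$. For admissible $v$ on the same base, put
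\[
\Lambda(v)=\EE\int_{t_0}^T\cH(t,\bar v(t))dt.
\]
\begin{itemize}
\item[(a)] If $\mu$ is an optimal relaxed control, then for every such $v$,
\begin{equation}\label{smp}
\EE\int_{t_0}^T\!\!\int_A\cH(t,a)\mu_t(da)dt\ge\Lambda(v).
\end{equation}
\item[(b)] Whether or not $\mu$ is optimal, any two maximizers $u,w$ of $\Lambda$ satisfy
\begin{equation}\label{tie1}
\EE\Big[\big(\cH_{x'}(t,\bar u(t))-\cH_{x'}(t,\bar w(t))\big)\Theta(t)\,\Big|\,\cG_t\Big]=0
\end{equation}
a.e.\ on the set $\{t\ge t_0,\ u(t-\de)=w(t-\de)\}$.
\item[(c)] If $U$ is finite and $\theta$ is constant, then a.e.\ on the same set
\begin{equation}\label{tie2}
\EE\big[D^\alpha\cH(t,\bar u(t))-D^\alpha\cH(t,\bar w(t))\,\big|\,\cG_t\big]=0
\end{equation}
for every multi-index $\alpha\ne0$. If the coefficients do not depend on $v'$, this also holds for $\alpha=0$.
\end{itemize}
\end{theorem}

The twist condition makes these identities impossible for two different control values.

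\begin{hypothesis}\label{H3}
For $v_1\ne v_2$ and $v'$ in $U$, put
\[
\widetilde\cH(x,x',\psi,z)=\cH(x,x',(v_1,v'),\psi,z)-\cH(x,x',(v_2,v'),\psi,z).
\]
One of the following holds, the inequalities being required for all $x,x',\psi$ and all $z>0$.
\begin{itemize}
\item[(i)] For each such triple there is $c\in\RR^k$ such that $\widetilde\cH_{x'}\vartheta c>0$ for every value $\vartheta$ of $\theta$.
\item[(ii)] $U$ is finite, $\theta$ is constant, and for each such triple there is a polynomial $Q$ such that $Q(D)\widetilde\cH>0$. If the coefficients depend on $v'$, we require $Q(0)=0$.
\end{itemize}
\end{hypothesis}

\begin{remark}\rm
Suppose that $b=b^0(x,x',v')+b^1(x,v,v')$, and that each of $\sigma$ and $\gamma$ is free of $x'$ or free of $v$. Then (i) involves only $\ell$ and $\theta$. If $n=k=1$, $U\subset\RR$ and $\theta>0$, it holds as soon as $\ell_{x'}$ is strictly increasing in $v$, or strictly decreasing in $v$. One example is $\ell=\ell^0(x,v,v')+vx'$, a payment at a lagged price. Another is $\ell=\ell^0(x,v,v')-(v-\kappa x')^2$ with $\kappa\neq0$, a penalty for leaving a lagged benchmark. In both, $\ell^0$ is arbitrary.

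Condition (ii) allows the twist to come from the dynamics. Take $n=k=1$, a finite $U\subset\RR$, a constant $\theta\ne0$, uncontrolled $\sigma$ and $\gamma$, $b=b^0(x,x')+v\sin x'$ and $\ell=\ell^0(x)-v$. Then $Q(D)=\pm(\theta^2+D^2)$ works.
\end{remark}

Here is the main result. Let $V$ be the supremum of $J$ over strict controls.

\begin{theorem}\label{Existence}
Let Hypotheses \ref{H1}--\ref{H3} hold.
\begin{itemize}
\item[(a)] There is an admissible control $u$ with $J(u)=V$, and no relaxed control does better. Every optimal relaxed control is ordinary.
\item[(b)] Let $v_j$ be admissible controls with $J(v_j)\to V$. Along a subsequence, $(Y,v_j)$ converges in law to $(Y,u)$ for an optimal admissible $u$, where control paths carry the metric $\int_0^Td_U(v(t),w(t))dt$.
\item[(c)] If, in addition, $J$ is concave on the relaxed controls of each base, then the optimal control is unique and strict.
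\end{itemize}
\end{theorem}

\begin{remark}\label{bang}\rm
Part (a) contains a bang-bang principle. Let $U$ be the set of vertices of a polytope. Suppose that $b$ and $\ell$ are affine in $v$ and free of $v'$, and that $\sigma$ and $\gamma$ are uncontrolled. A control with values in the polytope is the barycentre of a predictable process $m_t$ of laws on $U$, and it has the same payoff as $\mu_t=m_t\otimes m_{t-\de}$. Under the hypotheses of the theorem, every optimal control with values in the polytope therefore takes its values a.e.\ in the vertices.
\end{remark}

\section{Stochastic Maximum Principle}

This section proves Theorem \ref{Necessary}, under Hypotheses \ref{H1} and \ref{H2}. Put $X=(x,\log Z)$, with $Z=1$ before time $0$. Then $X$ solves an equation of the form (\ref{relaxed}) whose coefficients have bounded derivatives. Let $|\psi|_j$ be the norm of $C^j(\BB)$. By the Arzel\`a--Ascoli theorem, for every $\kappa>0$,
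\begin{equation}\label{interp}
|\psi|_j\le\kappa|\psi|_{j+1}+K_{\kappa,j}\int_\BB|\psi(e)|de.
\end{equation}

We use the Euler scheme with grid $s_i=i\de/m$, the last step ending at $T$. Let $\pi(s)=s_i$ on $[s_i,s_{i+1})$. In the integrands that define $x$, $\log Z$ and $R$, replace $\bar x(s)$ and $Z(s)$ by their values at $\pi(s)$, and leave the control unchanged. The resulting quantities carry the subscript $m$.

\begin{lemma}\label{L1}
The maps $e\mapsto R^t(e)$ and $e\mapsto R^t_m(e)$ have smooth versions. For all $p\ge2$ and all multi-indices $\beta$,
\begin{equation}\label{moments}
\big\|\sup_s|\partial_e^\beta X^{t,e}(s)|\big\|_p+\big\|\sup_sZ^{t,e}(s)\big\|_p+\|\partial_e^\beta R^t(e)\|_p\le K(1+|e|)^K,
\end{equation}
and the same bounds hold for the Euler scheme, uniformly in $m$. For every $j$, as $m\to\infty$,
\begin{equation}\label{euler}
\sup_s\|X_m(\pi(s))-X(s)\|_p+\big\||R_m^t-R^t|_j\big\|_p\to0.
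\end{equation}
Both statements are uniform in $t$, the base, the relaxed control and its labelling.
\end{lemma}

\noindent Proof: Consider a sum $S$ of integrals of the four types in (\ref{relaxed}). Suppose its integrands are bounded by $\phi(s)$, and by $\phi(s)\varrho(\zeta)$ for the Poisson integral. Since $\varrho\in L^2(\nu)\cap L^p(\nu)$, the inequalities of Burkholder and Kunita \cite{Kun} give
\[
\EE\sup_{s\le s'}|S(s)|^p\le K\,\EE\int_0^{s'}\phi(s)^pds.
\]
With Gronwall's inequality, this bounds $X^{t,e}$ and shows that it is Lipschitz in $e$ in every $L^p$. The bound on $Z^{t,e}$ holds because $h$ is bounded.

Each formal derivative in $e$ solves a linear equation with bounded coefficients. The integrands of its source are polynomials in the lower derivatives, with bounded coefficients. By induction, the same two inequalities bound each derivative and show that the difference quotients converge to it in every $L^p$. H\"older's inequality gives the bounds on $R^t$, and Sobolev's embedding gives smooth versions. Freezing the state at $\pi(s)$ changes none of these estimates.

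Let $e\in\BB$, and let $\omega_\xi$ be the modulus of continuity of $\xi$. Then
\[
\EE\int_{-\de}^T|X^{t,e}(s)-X^{t,e}(\pi(s))|^pds\le K\big(m^{-1}+\omega_\xi(\de/m)^p\big).
\]
Gronwall's inequality bounds $\EE\sup_s|X_m^{t,e}(s)-X^{t,e}(s)|^p$ by a multiple of the same quantity. Hence the first term of (\ref{euler}) tends to zero, and $R^t_m(e)\to R^t(e)$ in $L^p$ uniformly. The derivatives converge by (\ref{interp}) and (\ref{moments}). \qed

We regard a path of $\mu$ as the measure $\mu_t(da)dt$. Let $\cM$ be the set of all such measures that satisfy the marginal constraints, with the weak topology. The time marginal is fixed, so integrals of bounded functions that are measurable in $t$ and continuous in $a$ are continuous. Hence the constraints are closed and $\cM$ is compact.

\begin{lemma}\label{L2}
(i) There are continuous functions $F_m$ on $C([0,T];\RR^k)\times\cM$ such that $\|F_m(Y,\mu)\|_2\le K$ and $\EE F_m(Y,\mu)\to J(\mu)$, uniformly over all relaxed controls. In particular, $J$ is a weakly continuous function of the law of $(Y,\mu)$.

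(ii) Let $\mu,\mu'$ be relaxed controls on one base, and $\mu^\rho=(1-\rho)\mu+\rho\mu'$. With $\cH(t,a)$ computed along $\mu$,
\begin{equation}\label{derivative}
\frac d{d\rho}J(\mu^\rho)\Big|_{\rho=0+}=\EE\int_{t_0}^T\!\!\int_A\cH(t,a)(\mu_t'-\mu_t)(da)dt.
\end{equation}
\end{lemma}

\noindent Proof: (i) Condition on $\cG_T$ and on the unobserved noise up to $s_i$. The increment $x_m(s_{i+1})-x_m(s_i)$ is then a sum of two terms. The first is the known vector $\theta\,(Y(s_{i+1})-Y(s_i)-(s_{i+1}-s_i)h)$, with $\theta$ and $h$ frozen at $s_i$. The second has the time-one law of the L\'evy process with generator
\[
L_ig(e)=\int_{s_i}^{s_{i+1}}\!\!\int_A\cH\big(\bar x_m(s_i),a,g(e+\cdot),0\big)\mu_s(da)ds.
\]
Its characteristic exponent is continuous in $(\bar x_m(s_i),\mu)$, and its moments grow polynomially in $\bar x_m(s_i)$. There are finitely many steps, so $\EE[R_m|\cG_T]$ is a continuous function $F_m(Y,\mu)$. The rest follows from Lemma \ref{L1}.

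(ii) Let $L_i'$ be defined with $\mu'$. Take independent L\'evy processes $S,S'$ with generators $L_i,L_i'$. Under $\mu^\rho$, the second term above has the law of $S(1-\rho)+S'(\rho)$. If $g$ is smooth with polynomially growing derivatives, Dynkin's formula gives
\begin{equation}\label{dynkin}
\frac d{d\rho}\EE\, g\big(S(1-\rho)+S'(\rho)\big)=\EE\,(L_i'-L_i)g\big(S(1-\rho)+S'(\rho)\big).
\end{equation}
We differentiate $F_m(Y,\mu^\rho)$ by changing $\rho$ in one step at a time, as in Lindeberg's method. At step $i$, we apply (\ref{dynkin}) to the conditional expected payoff, viewed as a function of $x_m(s_{i+1})$. This function is the expectation of a finite composition of smooth random maps, and its derivatives grow polynomially, uniformly in $\rho$. It is continuous in $\rho$ and in the earlier states, as in (i). By (\ref{interp}), so are its derivatives.

A displacement of $x_m(s_{i+1})$ by $e$ has the same effect as a displacement at any time $t\in(s_i,s_{i+1})$. Adding the explicit dependence of the running reward on $\rho$, we get
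\[
\frac d{d\rho}\EE F_m(Y,\mu^\rho)=\EE\int_0^T\!\!\int_A\cH\big(\bar x_m(\pi(t)),a,R^t_m,Z_m(\pi(t))\big)(\mu_t'-\mu_t)(da)dt,
\]
where the scheme is run with $\mu^\rho$. The bounds (\ref{moments}) justify taking the expectation over the base, and show that the right side is continuous in $\rho$. By (\ref{euler}), it converges as $m\to\infty$, uniformly in $\rho$. Hence $J(\mu^\rho)$ is continuously differentiable, and its derivative is given by the same formula with $\cH(\bar x(t),a,R^t,Z(t))$. Since $\cH$ is linear in $(\psi,z)$, conditioning on $\cF_t$ replaces $R^t$ by $\Psi(t)$. Finally, $\mu'=\mu$ before $t_0$. \qed

For $\va<\de$, put $I_\va=[t_0,T-\va]\setminus(\de-\va,\de)$. If $t_0=0$, extend $Y$ to $[-\de,0]$ by the path $y$ of Hypothesis \ref{H2}. Define
\[
\Delta_\va(t)=\frac{Y(t-\de+\va)-Y(t-\de)}{\sqrt\va}\,1_{I_\va}(t).
\]
Because of the delay, $\Delta_\va(t)$ is $\cG_t$-measurable.

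\begin{lemma}\label{L3}
(i) Let $(\cK_s)$ be a right-continuous filtration and fix $s$. Let $M^\va$ be martingales with $\|M^\va(s+\va)-M^\va(s)\|_2\le K\sqrt\va$. Then, for every $\Gamma\in L^2(\Omega)$,
\[
\big\|\EE[\Gamma\,(M^\va(s+\va)-M^\va(s))\,|\,\cK_s]\big\|_1=o(\sqrt\va).
\]
(ii) For every $g\in L^2([t_0,T]\times\Omega;\RR^k)$,
\[
\EE\int_{t_0}^T(g\cdot\Delta_\va)^+dt\to\frac1{\sqrt{2\pi}}\,\EE\int_{t_0}^T|g|\,dt,
\qquad \EE\int_{t_0}^Tg\cdot\Delta_\va\,dt\to0.
\]
\end{lemma}

\noindent Proof: (i) The conditional expectation does not change if $\Gamma$ is replaced by $\EE[\Gamma|\cK_{s+\va}]-\EE[\Gamma|\cK_s]$, which tends to zero in $L^2$. Apply the Cauchy--Schwarz inequality.

(ii) The processes $\Delta_\va$ are bounded in $L^2(dt\otimes P)$. By density, it suffices to prove the first limit for $g=c1_{I\times C}$, where $c\in\RR^k$, $C$ is an event, and $I$ is an interval in $[0,\de]$ or in $[\de,T]$. In the first case the limit is (\ref{W}). In the second, $\int_I(c\cdot\Delta_\va)^+dt$ has mean $|I||c|/\sqrt{2\pi}+O(\va)$ and variance $O(\va)$. The second limit follows by applying the first to $g$ and to $-g$. \qed

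The next lemma says that the adjoint variable has no predictable fluctuation of order $\sqrt\va$.

\begin{lemma}\label{L4}
For every $t<T$, $j\ge0$ and $p\geq1$, we have $\big\||\Psi(t+\va)-\Psi(t)|_j\big\|_p\to0$ and
\begin{equation}\label{tame}
\Big\|\big|\EE[\Psi(t+\va)-\Psi(t)\,|\,\cF_t]\big|_j\Big\|_{5/4}=o(\sqrt\va).
\end{equation}
The left side of (\ref{tame}) is at most $K\sqrt\va$, uniformly in $t\le T-\va$.
\end{lemma}

\noindent Proof: \emph{Step 1: a linear estimate.} Let $G$ be an adapted process that vanishes before time $0$. Write $\cA G$ for a sum of integrals of the four types in (\ref{relaxed}) with integrands $c_1G(s-)+c_2G((s-\de)-)$. The coefficients $c_1,c_2$ are predictable and bounded by $K$, or by $K\varrho$ in the Poisson integral. Put
\[
[G]=\Big(\int_0^T|G(s)|^2ds+|G(T)|^2\Big)^{1/2}.
\]
For $1<p\le2$, a square integrable martingale starting at $0$ satisfies $\|\sup|M|\|_p\le K\|\langle M\rangle_T^{1/2}\|_p$, where $\langle M\rangle$ is the predictable bracket. Suppose $G=F+\cA G$. Applying this inequality on successive short intervals gives $\|\sup_s|G(s)-F(s)|\|_p\le K\|[F]\|_p$. Hence
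\begin{equation}\label{linear}
\|[G]\|_p\le K\|[F]\|_p,\qquad 1<p\le2.
\end{equation}

\emph{Step 2: a bound of order $\sqrt\va$.} Fix $e\in\BB$ and put $G^\beta=\partial_e^\beta(X^{t,e}-X^{t+\va,e})$. By the mean value theorem,
\[
G^0=F+\cA_\va G^0,\qquad F=(e,0)1_{[t,t+\va)},
\]
where the coefficients of $\cA_\va$ are first derivatives averaged between the two trajectories. So $\|[G^0]\|_2\le K\sqrt\va$.

For $\beta\ne0$, subtract the equations of the two derivatives. This gives $G^\beta=F^\beta+\cA G^\beta$, where $\cA$ is the linearization along $X^{t,e}$. The source $F^\beta$ is a bounded multiple of $1_{[t,t+\va)}$ plus integrals whose integrands are bounded by
\[
\Xi\sum_{|\beta'|<|\beta|}\big(|G^{\beta'}(s-)|+|G^{\beta'}((s-\de)-)|\big),
\]
times $\varrho$ in the Poisson integral. Here and below, $\Xi$ denotes a random variable that is bounded in every $L^p$, by (\ref{moments}). Induction on $|\beta|$, using H\"older's inequality and (\ref{linear}), gives $\|[G^\beta]\|_p\le K\sqrt\va$ for all $p<2$.

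Also, $|\partial_e^\beta(R^t-R^{t+\va})(e)|\le\Xi\sum_{|\beta'|\le|\beta|}[G^{\beta'}]$. Sobolev's embedding now yields
\begin{equation}\label{strong}
\big\||R^{t+\va}-R^t|_j\big\|_{3/2}\le K\sqrt\va.
\end{equation}
This proves the last assertion of the lemma. Together with the right continuity of $\cF_t$ and (\ref{moments}), it also proves the first.

\emph{Step 3: the conditional mean is smaller.} Let $\chi_\va$ be the sign of $\EE[R^t(e)-R^{t+\va}(e)|\cF_t]$, and put $\widetilde G_\va=\chi_\va(G^0-F)/\sqrt\va$. These processes vanish before $t$ and are adapted. They are bounded in the Hilbert space with norm $\|[\,\cdot\,]\|_2$, and
\begin{equation}\label{weak}
\widetilde G_\va=\va^{-1/2}\chi_\va\cA_\va F+\cA_\va\widetilde G_\va.
\end{equation}
At each time, $\cA_\va F$ is $O(\va)$ plus martingale increments over $[t,t+\va]$ and $[t+\de,t+\de+\va]$, of $L^2$ norm $O(\sqrt\va)$. By Lemma \ref{L3}(i), the first term on the right of (\ref{weak}) tends weakly to zero.

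The coefficients of $\cA_\va$ converge in measure to those of $\cA$, with the same bounds. Suppose $\widetilde G_\va\rightharpoonup\widetilde G$ along a subsequence. Then the integrands of $\cA_\va\widetilde G_\va$ converge weakly in $L^2$ to those of $\cA\widetilde G$. Integration is bounded and linear, so $\widetilde G=\cA\widetilde G$, and $\widetilde G=0$ by (\ref{linear}). Thus $\widetilde G_\va\rightharpoonup0$.

Applying the mean value theorem to the payoff gives
\[
\EE\big[\chi_\va(R^t(e)-R^{t+\va}(e))\big]=\sqrt\va\,\langle\Gamma_\va,\widetilde G_\va\rangle+O(\va).
\]
Here $\Gamma_\va$ consists of the averaged gradients of the running and terminal rewards with respect to $X$, and the term $O(\va)$ is the contribution of $F$. By (\ref{moments}), $\Gamma_\va$ converges strongly. Therefore
\[
\big\|\EE[R^{t+\va}(e)-R^t(e)\,|\,\cF_t]\big\|_1=o(\sqrt\va)\qquad\mbox{for each }e\in\BB.
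\]
Integrate over $\BB$ by dominated convergence, and apply (\ref{interp}) and (\ref{strong}). This gives (\ref{tame}) with the $L^1$ norm. The $L^{3/2}$ bound (\ref{strong}) improves it to $L^{5/4}$. \qed

Call $f(x,x',a,\psi,z)$ a \emph{symbol} if it is linear in $(\psi,z)$ and smooth in $(x,x')$, and if $f$ and each of its derivatives in $(x,x')$ are continuous in $(x,x',a)$ and bounded by
\[
K(1+|x|+|x'|)^K(|\psi|_K+|z|)
\]
for some integer $K$. The Hamiltonian is a symbol, by Taylor's formula in the jump term. Derivatives of symbols are symbols. Put
\[
\dot f(t,a)=\EE[f_{x'}(t,a)\Theta(t)\,|\,\cG_t]\in\RR^k.
\]
In the next two lemmas, the relaxed control that generates $(x,Z,\Psi)$ is fixed. The controls inserted into $f$ are unrelated to it, and may have a different compact control set and a different initial step function.

\begin{lemma}\label{L5}
Let $f$ be a symbol and let $a(\cdot)$ be a $\cG_t$-predictable process with values in $A$. Then
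\[
\EE\int_{I_\va}\Big|\EE\big[f(t+\va,a(t))-f(t,a(t))\,\big|\,\cG_t\big]-\sqrt\va\,\dot f(t,a(t))\cdot\Delta_\va(t)\Big|dt=o(\sqrt\va).
\]
\end{lemma}

\noindent Proof: Write $\Pi=(\Psi,Z)$, and let $d_\va$ denote the increment of a process from $t$ to $t+\va$. All norms in this paragraph are over $I_\va\times\Omega$. We have $d_\va\bar x=O(\sqrt\va)$ in $L^2$; for $t<\de$ this uses (\ref{W}). By Lemma \ref{L4} and dominated convergence, $d_\va\bar x$ and $d_\va\Pi$ tend to zero in every $L^p$. Taylor's formula gives
\begin{equation}\label{taylor}
\begin{split}
f(t+\va,a(t))-f(t,a(t))={}&f(\bar x(t),a(t),d_\va\Pi)+f_x(t,a(t))\,d_\va x\\
&+f_{x'}(t,a(t))\big(x(t-\de+\va)-x(t-\de)\big)+\mathcal R,
\end{split}
\end{equation}
where $|\mathcal R|\le\Xi\,|d_\va\bar x|\,(|d_\va\bar x|+|d_\va\Psi|_K+|d_\va Z|)$. Hence $\mathcal R=o(\sqrt\va)$ in $L^1$.

Condition the first two terms of (\ref{taylor}) on $\cF_t$. The first becomes $o(\sqrt\va)$, by linearity, (\ref{tame}) and the martingale property of $Z$. The second becomes $O(\va)$.

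In the third term, if $t<\de$, the increment of $x$ equals $\sqrt\va\,\theta_0\Delta_\va(t)+O(\va)$. If $t\ge\de$, put $s=t-\de$. Then, in $L^2(\Omega)$,
\[
x(s+\va)-x(s)=\sqrt\va\,\Theta(t)\Delta_\va(t)+M(s+\va)-M(s)+o(\sqrt\va),
\]
where $M$ is the sum of the $B$ and $\widetilde N$ integrals in (\ref{relaxed}). These noises are independent of $\cG_T$. So $M$ is also a martingale for the right-continuous filtration $(\cK_s)$ generated by $\cG_T\vee\cF_s$. Since $\cG_t\subset\cK_s$, Lemma \ref{L3}(i) shows that $M$ contributes $o(\sqrt\va)$ after conditioning on $\cG_t$. Finally, $\Delta_\va(t)$ is $\cG_t$-measurable and comes out of the conditional expectation, which leaves $\sqrt\va\,\dot f\cdot\Delta_\va$.

The errors estimated for fixed $t$ are $O(\sqrt\va)$ uniformly in $t$, so they may be integrated. \qed

We come to the central step. If two maximizers had different values of $\dot f$, we could choose between them according to the sign of the delayed noise, postpone the choice by $\va$, and gain an amount of order $\sqrt\va$.

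\begin{lemma}\label{L6}
Let $f$ be a symbol. Suppose that $u$ and $w$ both maximize $\Lambda_f(v)=\EE\int_{t_0}^Tf(t,\bar v(t))dt$ over the admissible controls on the base. Then
\[
\dot f(t,\bar u(t))=\dot f(t,\bar w(t))\quad\mbox{a.e.\ on }\{t\ge t_0,\ u(t-\de)=w(t-\de)\}.
\]
\end{lemma}

\noindent Proof: Put $g_0(t)=\dot f(t,\bar u(t))$ and $g(t)=\dot f(t,\bar w(t))-g_0(t)$. Fix an integer $j$ with $j\de\ge t_0$, and let
\[
S_0=\{(t,\omega):\ j\de\le t<(j+1)\de,\ t\le T,\ u(t-\de)=w(t-\de)\}.
\]
For a $\cG_t$-predictable set $S\subset S_0$, let $S^*$ be the union of its time translates by $0,\de,2\de,\dots$. Let $u^S$ equal $w$ on $S^*$ and $u$ elsewhere. This control is admissible. Because $S\subset S_0$, the pair $\bar u^S$ equals $\bar w$ on $S^*$ and $\bar u$ elsewhere. Define $w^S$ by exchanging $u$ and $w$. Then
\[
\Lambda_f(u^S)+\Lambda_f(w^S)=\Lambda_f(u)+\Lambda_f(w),
\]
so $u^S$ is also a maximizer.

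Now postpone it. Let $v(t)=u^S(t-\va)$ for $t\ge t_0+\va$, and let $v$ be a fixed constant on $[t_0,t_0+\va)$. Since $\eta$ is a step function, $\bar v(t+\va)=\bar u^S(t)$ for all $t\in I_\va$ outside a deterministic set of measure $O(\va)$. Moreover $\sup_t\EE\sup_a|f(t,a)|<\infty$. Lemma \ref{L5}, applied to the two fixed processes $\bar u$ and $\bar w$, gives
\begin{equation}\label{gain}
\begin{split}
0\ge\Lambda_f(v)-\Lambda_f(u^S)&=\EE\int_{I_\va}\big(f(t+\va,\bar u^S(t))-f(t,\bar u^S(t))\big)dt+O(\va)\\
&=\sqrt\va\,\EE\int_{t_0}^T(g_0+1_{S^*}g)\cdot\Delta_\va\,dt+o(\sqrt\va).
\end{split}
\end{equation}
The error is uniform in $S$, because $1_{S^*}(t)$ is $\cG_t$-measurable. We may therefore take
\[
S=S_0\cap\{g\cdot\Delta_\va>0\}.
\]

Divide (\ref{gain}) by $\sqrt\va$ and let $\va\to0$. By Lemma \ref{L3}(ii), the term with $g_0$ tends to zero. By the same lemma, the term with $g$, integrated over $t<(j+1)\de$, tends to $(2\pi)^{-1/2}\EE\int1_{S_0}|g|dt$. For $t\ge(j+1)\de$, the indicator $1_{S^*}(t)$ is $\cG_{t-\de}$-measurable. These times contribute at most
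\[
\int_\de^T\big\|\EE[g(t)\cdot\Delta_\va(t)\,|\,\cG_{t-\de}]\big\|_1dt
\]
in absolute value. This tends to zero by Lemma \ref{L3}(i), applied to $Y$, and dominated convergence. Thus $\EE\int1_{S_0}|g|dt\le0$, and $j$ was arbitrary. \qed

\noindent{\em Proof of Theorem \ref{Necessary}:} For (a), let $\mu'_t$ be the point mass at $\bar v(t)$. By optimality, the derivative (\ref{derivative}) is nonpositive, which is (\ref{smp}). Part (b) is Lemma \ref{L6} with $f=\cH$.

For (c), let $f$ be a symbol that does not depend on $a$, and put $\hat f(t)=\EE[f(t)|\cG_t]$. We claim that
\begin{equation}\label{zero}
\dot f(t)=0\quad\mbox{a.e.\ on }\{t\ge t_0,\ \hat f(t)=0\}.
\end{equation}
Use the control set $\{0,1\}$ and the symbol $vf$. Let $u=1_{\{\hat f>0\}}$ on $[t_0,T]$. Let $w=1_{\{\hat f\ge0\}}$ on one interval $[j\de,(j+1)\de)$, and $w=u$ elsewhere. Both are maximizers, so Lemma \ref{L6} gives (\ref{zero}) on that interval.

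Now fix $a_1,a_2\in A$ and put $f_\alpha=D^\alpha\cH(\cdot,a_1,\cdot)-D^\alpha\cH(\cdot,a_2,\cdot)$. Since $\theta$ is constant, the components of $\dot f_\alpha$ are the processes $\EE[D_if_\alpha(t)|\cG_t]$. Consider the set on which $\bar u(t)=a_1$, $\bar w(t)=a_2$ and $u(t-\de)=w(t-\de)$. By (b), $\hat f_\alpha=0$ a.e.\ on this set when $|\alpha|=1$. By (\ref{zero}) and induction, the same holds for all $\alpha\neq0$. As $A$ is finite, (\ref{tie2}) follows.

Finally, suppose that $v'$ is absent. Then the conditional Hamiltonians of $u$ and $w$ agree a.e., since otherwise choosing the better of the two values at each $(t,\omega)$ would increase $\Lambda$. This is the case $\alpha=0$. \qed

\section{Existence of an optimal control}

This section proves Theorem \ref{Existence}. Hypothesis \ref{H3} is used only through the following lemma.

\begin{lemma}\label{unique}
Let Hypotheses \ref{H1}--\ref{H3} hold. For every relaxed control, the functional $\Lambda$ has at most one maximizer, up to a.e.\ equality.
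\end{lemma}

\noindent Proof: Let $u,w$ be maximizers. The conditional expectations in (\ref{tie1}) and (\ref{tie2}) are integrals over $\Omega^1$, in which the control values are constants. Suppose that $u(t-\de)=w(t-\de)$ and $u(t)\ne w(t)$ at a point of $[t_0,T]\times\Omega^0$. Recall that $Z(t)>0$ and that $\Theta(t)$ is a value of $\theta$. By Hypothesis \ref{H3}, some linear combination of the left sides of (\ref{tie1}), or of (\ref{tie2}), is then the integral of a strictly positive function. By Theorem \ref{Necessary}, such points form a null set.

Hence $u(t)=w(t)$ a.e.\ on $\{u(t-\de)=w(t-\de)\}$. The two controls agree before $t_0$, and induction over intervals of length $\de$ completes the proof. \qed

\noindent{\em Proof of Theorem \ref{Existence}:} \emph{Step 1: an optimal relaxed control exists.} The laws of $(Y,\mu)$ on $C([0,T];\RR^k)\times\cM$ that arise from relaxed controls are characterized by two properties. First, $Y$ is a Brownian motion. Second, for each $t$, its increments after $t$ are independent of the restriction of $(Y,\mu)$ to $[0,t]$. Indeed, any such law defines a relaxed control on the canonical space with its augmented filtration.

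Restriction to $[0,t]$ is continuous on $\cM$, so both properties pass to weak limits. The laws are tight because $\cM$ is compact. By Lemma \ref{L2}(i), $J$ attains its maximum over relaxed controls.

\emph{Step 2: every optimal relaxed control $\mu$ is ordinary.} Disintegrate $\mu_t$ with respect to $v'$. Write the conditional law of $v$ as the law of $\phi(t,\omega,v',r)$, where $r$ is uniform on $[0,1]$ and $\phi$ is predictable in $(t,\omega)$ and jointly measurable. For $\mathbf r=(r_0,r_1,\dots)\in[0,1]^{\mathbb N}$, define an admissible control recursively by
\[
u^{\mathbf r}(t)=\phi\big(t,u^{\mathbf r}(t-\de),r_j\big),\qquad t\in[j\de,(j+1)\de)\cap[t_0,T].
\]
By the marginal constraints and induction on $j$, the law of $\bar u^{\mathbf r}(t)$ under $d\mathbf r$ is $\mu_t$, for a.e.\ $(t,\omega)$. The left side of (\ref{smp}) therefore equals $\int\Lambda(u^{\mathbf r})d\mathbf r$. It follows that $u^{\mathbf r}$ maximizes $\Lambda$ for almost every $\mathbf r$. By Lemma \ref{unique}, these maximizers all coincide. By Fubini's theorem, $\mu_t$ is a.e.\ a point mass.

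\emph{Step 3: the maximum equals $V$.} Let $u$ be the optimal admissible control given by Steps 1 and 2. Approximate it in measure by admissible controls $v$ that equal a $\cG_{\tau_i}$-measurable variable $v_i$ on $(\tau_i,\tau_{i+1}]$, for a finite partition $(\tau_i)$ of $[t_0,T]$. By Lemma \ref{L2}(i), $J(v)\to J(u)$.

The increments of $Y$ after $\tau_i$ are independent of $\cG_{\tau_i}$. So we can reproduce the law of $(Y,v)$ by sampling each $v_i$ from its conditional law given $Y|_{[0,\tau_i]}$ and $v_0,\dots,v_{i-1}$. This uses uniform variables $\mathbf r$ that are independent of $Y$. For each fixed $\mathbf r$, the resulting control $v^{\mathbf r}$ is strict. By Lemma \ref{L2}(i) again,
\[
J(v)=\int J(v^{\mathbf r})d\mathbf r\le V.
\]
Thus $J(u)\le V$. The reverse inequality is clear, and (a) is proved.

\emph{Step 4: maximizing sequences.} Let $\mu^j\in\cM$ correspond to $v_j$. By Steps 1--3, a subsequence of $(Y,\mu^j)$ converges in law to $(Y,\mu)$, where $\mu$ corresponds to an optimal admissible control $u$. By Skorokhod's theorem, we may assume that the convergence is almost sure. For fixed $\omega$, the function $(t,v,v')\mapsto d_U(v,u(t))$ is bounded, measurable in $t$ and continuous in $(v,v')$. Hence $\int_0^Td_U(v_j(t),u(t))dt\to0$ almost surely. This proves (b).

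\emph{Step 5: the concave case.} We use the argument of Yamada and Watanabe \cite{YW}. Realize two optimal controls $u_1,u_2$ on one space, conditionally independent given $Y$. The conditional law of $u_i|_{[0,t]}$ given $Y$ depends only on $Y|_{[0,t]}$. So $Y$ is a Brownian motion in the joint filtration.

By concavity, the average of the point masses at $\bar u_1(t)$ and $\bar u_2(t)$ is an optimal relaxed control. By (a), it is ordinary, so $u_1=u_2$ a.e. Taking two copies of the same control shows that its conditional law given $Y$ is a point mass. Its restriction to $[0,t]$ is therefore a function of $Y|_{[0,t]}$. This proves (c). \qed

\section{Two examples}

The first example shows what happens when the assumptions are removed. In the second, the reward does not involve the delayed state, as in \cite{ZLX}, and we use the whole sequence of conditions (\ref{tie2}).

\subsection{Example 1}

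Let $U=\{-1,1\}$, $t_0=0$ and $h=0$, so that $Y=W^v$ and $Z=1$. With constants $\sigma$ and $\theta$, consider
\[
dx_1(t)=\sigma\,dB(t)+\theta\,dY(t),\qquad dx_2(t)=v(t)dt,\qquad \xi=(\theta y,0),\quad y\in\cW,
\]
and
\[
J(v)=\EE\Big[\int_0^T\big(v(t)x_1(t-\de)-x_2(t)^2\big)dt-x_1(T)x_2(T)\Big].
\]
We claim that \emph{an optimal admissible control exists if and only if $\de>0$ and $\theta\ne0$.}

If $\de>0$ and $\theta\neq0$, Hypothesis \ref{H3}(i) holds with $c=\theta(v_1-v_2)$. Since $x_1$ is uncontrolled and $x_2$ is affine in $\mu$, the relaxed payoff is concave. By Theorem \ref{Existence}, there is a unique optimal control, and it is strict.

If $\de=0$, It\^o's formula gives $\EE[x_1(T)x_2(T)]=\EE\int_0^Tvx_1dt$. If $\theta=0$, then $x_1$ is centred and independent of the control. In both cases,
\begin{equation}\label{chatter}
J(v)=-\EE\int_0^Tx_2(t)^2dt.
\end{equation}
This is negative for every admissible $v$, because $|\dot x_2|=1$. It tends to zero when $v$ alternates rapidly. So there is no optimal control.

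Two variants, with $\de>0$ and $\theta=1$, account for the other restrictions. First, take $\xi=0$ and $T\le\de$, and omit the terminal reward. Hypotheses \ref{H1} and \ref{H3} hold, but $J$ is given by (\ref{chatter}). Thus Hypothesis \ref{H2} cannot be dropped.

Second, restore the rough initial path and add two coordinates, starting from zero:
\[
dx_3(t)=v(t)dY(t),\qquad dx_4(t)=\tanh\big(x_1(t-\de)\big)dY(t).
\]
Take $\ell=v\tanh x_1'-x_2^2$ and $\varphi=-x_3x_4$. The twist condition holds, but It\^o's isometry gives (\ref{chatter}) again. Thus Theorem \ref{Existence} fails if the coefficient $\theta$ is allowed to depend on the control.

\subsection{Example 2}

Consider a scalar Mackey--Glass equation with a controlled production rate,
\begin{equation}\label{MG}
\begin{split}
dx(t)={}&\big(v(t)\beta(x(t-\de))-\kappa x(t)\big)dt+\sigma(\bar x(t))dB(t)+\theta\,dW^v(t)\\
&+\int_E\gamma(\bar x(t-),\zeta)\widetilde N(d\zeta,dt),\qquad\beta(s)=\frac s{1+s^{10}},
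\end{split}
\end{equation}
observed through (\ref{obs}). Here $\theta\ne0$ is a constant and $U\subset\RR$ is finite. The running reward is $\ell=\ell^0(x)-c(v)$, where the cost $c$ takes distinct values on $U$. The data $\sigma,\gamma,h,\ell^0,\varphi,\xi$ are subject only to Hypotheses \ref{H1} and \ref{H2}.

We check the conclusion of Lemma \ref{unique} directly. Let $u,w$ maximize $\Lambda$. At a point of $[t_0,T]\times\Omega^0$ where $u(t-\de)=w(t-\de)$ and $u(t)=v_1\ne v_2=w(t)$, put
\[
\Phi(s)=(v_1-v_2)\,\EE^1\big[\nabla\Psi(t)(0)\,\beta(x(t-\de)+s)\big]-\big(c(v_1)-c(v_2)\big)\,\EE^1Z(t).
\]
For a.e.\ such point, the variables $\nabla\Psi(t)(0)$ and $Z(t)$ are integrable over $\Omega^1$, and Theorem \ref{Necessary}(c) says that $\Phi$ and all its derivatives vanish at $s=0$. The function $\beta$ is bounded and holomorphic on the strip $|\mathrm{Im}\,s|<1/4$. Hence $\Phi$ is analytic on $\RR$, and so it vanishes identically. On the other hand, dominated convergence gives
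\[
\lim_{s\to\infty}\Phi(s)=-\big(c(v_1)-c(v_2)\big)\,\EE^1Z(t)\ne0.
\]
Such points therefore form a null set, and $u=w$ by induction over intervals of length $\de$.

Consequently, parts (a) and (b) of Theorem \ref{Existence} hold for (\ref{MG}). In particular, suppose that the production rate may take any value in $[0,1]$ after $t_0$, at a cost $c(v)=c_0v$ with $c_0\ne0$, and that $\eta$ takes values in $\{0,1\}$. By the argument of Remark \ref{bang}, every optimal control takes only the values $0$ and $1$, a.e. This holds however small the correlation $\theta$ is.

\end{document}
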